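\documentclass{llncs}
\usepackage{amsmath,amssymb,bm}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Optimal One-Pass Compression between Regular Languages of Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abstract numeration systems on two regular languages $L$ and $L'$ determine a base conversion from $L$ to $L'$. Suppose that the languages have $\Theta(n^d\alpha^n)$ and $\Theta(n^e\beta^n)$ strings of length at most $n$, where $\alpha,\beta>1$. Sin'ya proved that the conversion has compression ratio $\rho=\log\alpha/\log\beta$. We strengthen this theorem by considering deterministic injective encoders that read the input once and are not told its length. We prove that 1) the ratio $\rho$ is always attained with $O(\log n)$ bits of memory, and is attained in the worst case with $o(\log n)$ bits exactly when $\rho$ is rational and $d\le e$; 2) for a memory bound $s(n)\ge\log_2(n+1)$ that grows by at most one per symbol, the best worst-case output length with $O(s(n))$ bits is $\rho n+(d-e)\log_\beta n$ if $d\ge e$ and $\rho n-(e-d)\log_\beta s(n)$ if $d<e$, up to an additive constant; and 3) for $L'=\{0,1\}^*$, logarithmic memory suffices to come within one bit of the worst-case optimum.
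\end{abstract}

\section{Introduction}\label{sec:intro}
A string that is known to lie in a given language can be replaced by its rank in that language. This is the principle of enumerative coding \cite{Cover} and of compression by ranking \cite{GS}. For a regular language, the ranking is an {\it abstract numeration system} (ANS) in the sense of Lecomte and Rigo \cite{LR}. Sin'ya \cite{Sinya} proposed to compress by {\it base conversion}, which sends a string of $L$ to the string of the same rank in $L'$. His compression ratio theorem gives the ratio $\rho=\log\alpha/\log\beta$ when $L$ and $L'$ have $\Theta(n^d\alpha^n)$ and $\Theta(n^e\beta^n)$ strings of length at most $n$, with $\alpha,\beta>1$. The finer estimate $\rho n+(d-e)\log_\beta n+O(1)$ for the output length follows from a calculation found in Charlier and Rampersad \cite{CR}. The conversion, however, computes with integers of $\Theta(n)$ bits.

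Several methods avoid such integers. Arithmetic and enumerative codes for constrained channels can be run with finite precision at a small loss of rate \cite{MLT,Immink}. Symbolic dynamics supplies finite-state codes for irreducible systems \cite{ACH,LM}. Gagie \cite{Gagie} studies memory against redundancy for one-pass compression, with empirical entropy as the benchmark. Closest to our upper bounds are two results on data structures. Dodis, P\u{a}tra\c{s}cu and Thorup \cite{DPT} convert strings over a full alphabet to binary, online and with constant redundancy. Viola, Weinstein and Yu \cite{VWY} store walks in a fixed directed graph, also online, with redundancy $O(1)$ if the graph is strongly connected and $O(\log n)$ in general. Both support random access, which we do not consider.

This paper treats every pair of regular languages of exponential growth, with no connectivity assumption on either side, and determines what a one-pass encoder of limited memory can achieve. Our encoders are injective, but need not be onto or preserve order. We obtain three results.
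First, the ratio $\rho$ is always attained with logarithmic memory. If $d\ge e$, the output length of the base conversion itself is matched on every string, up to an additive constant, using linearly many operations on $O(\log n)$-bit integers (see Proposition~\ref{prop:upper}, \S\ref{sec:whole}).
Second, we prove matching lower bounds, which give the compression ratio theorem under memory bounds shown in Table~\ref{table:main} (see Theorem~\ref{thm:main}, \S\ref{sec:ratio}). In particular, the memory needed to match the base conversion is always $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n)$, and $\rho,d,e$ tell which (see Corollary~\ref{cor:tri}).
Third, for binary output the worst-case loss can be reduced to one bit (see Theorem~\ref{thm:binary}, \S\ref{sec:binary}).

\begin{table}[t]
\centering
\caption{The best worst-case output length of a one-pass encoder, up to $O(1)$, for $\alpha,\beta>1$. Here $s$ is a memory bound in the sense of Definition~\ref{def:bound}.}
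\label{table:main}
\begin{tabular}{l|c|c|c}
\hline
Memory & $d>e$ & $d=e$ & $d<e$\\\hline
$O(s(n))$ & $\;\rho n+(d-e)\log_\beta n\;$ & $\rho n$ & $\;\rho n-(e-d)\log_\beta s(n)$\\
$o(\log n)$, $\rho\in\mathbb{Q}\;$ & ratio $>\rho$ & $\rho n$ & $\rho n$\\
$o(\log n)$, $\rho\notin\mathbb{Q}$ & ratio $>\rho$ & \;ratio $>\rho$\; & ratio $>\rho$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Regular languages and automata}
Unless stated otherwise, graphs are finite and directed, and may have loops and parallel edges. A {\it path} may repeat vertices and edges, and we regard it as a string of edges. The {\it index} of a strongly connected component (SCC) is the spectral radius of its adjacency matrix.

We fix regular languages $L$ and $L'$, recognized by trim deterministic finite automata $\CD$ and $\CD'$. The number of states of $\CD$ is $|\CD|$. By determinism, we may identify a prefix of a string of $L$ with its path in $\CD$, and likewise for $L'$.

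Let $\alpha$ be the largest index of an SCC of $\CD$, and call the SCCs of this index {\it critical}. Let $d+1$ be the largest number of critical SCCs met by one path. The numbers $\alpha$ and $d$ are the {\it index} and the {\it polynomial index} of $L$. In the same way, $\CD'$ has its critical SCCs, an index $\beta$ and a polynomial index $e$. Throughout, except in Remark~\ref{rem:poly}, we assume
\[
\alpha>1,\qquad \beta>1,\qquad\text{and put}\quad \rho:=\log\alpha/\log\beta .
\]
Implied constants may depend on the automata and on the encoder under discussion.

\subsection{Combinatorial complexity}
Let $C_L(n)$ and $C_L^{\le}(n)$ count the strings of $L$ of length $n$ and of length at most $n$. We use the following known estimates.

\begin{fact}\label{fact:count}
Let $\theta>1$, and consider a graph whose SCCs have index at most $\theta$.
\begin{enumerate}
\item[(a)] Consider the paths from a given vertex to a given set of vertices. If the largest number of SCCs of index $\theta$ met by such a path is $k\ge1$, then $\Theta(n^{k-1}\theta^n)$ of them have length at most $n$.
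\item[(b)] For $k\ge0$, there are $O((n+1)^{k-1}\theta^n)$ paths of length at most $n$ that meet at most $k$ SCCs of index $\theta$. For $k=0$ their number is $O(\theta_0^n)$ for some $\theta_0<\theta$.
\item[(c)] In an SCC of index $\theta$, there are $\Theta(\theta^n)$ closed paths of length $n$ at a given vertex, for all large multiples $n$ of the period of the SCC.
\end{enumerate}
\end{fact}

Part (a) is Shur's theorem \cite{Shur} in cumulative form; see \cite[Lemma~2]{Sinya} and \cite[Lemma~19]{CR}. Part (b) follows by treating each chain of SCCs separately, and (c) is part of Perron--Frobenius theory \cite{LM}. In particular, $C_L^\le(n)=\Theta(n^d\alpha^n)$ and $C_{L'}^\le(n)=\Theta(n^e\beta^n)$.

Since $\alpha$ and $\beta$ are algebraic, Baker's theorem on linear forms in logarithms gives the following.

\begin{fact}[{\cite[Theorem~3.1]{Baker}}]\label{fact:baker}
There are $c,\mu>0$ such that $|j-\rho i|\ge c\,i^{-\mu}$ for all integers $i\ge1$ and $j$ with $j\ne\rho i$.
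\end{fact}

\subsection{Base conversion and one-pass encoders}
An ANS $\CS$ on $L$ lists $L$ by length, and lexicographically within each length. The position of $w$ in this list, counted from $0$, is $\val_\CS(w)$, and $\rep_\CS$ is the inverse map. Given an ANS $\CS'$ on $L'$, the base conversion is $\conv:=\rep_{\CS'}\circ\val_\CS$. The {\it worst-case length} of an injection $f:L\to L'$ is
\[
\Lambda_f(n):=\max\{|f(w)| : w\in L,\ |w|\le n\}.
\]

\begin{lemma}[cf.\ \cite{CR,Sinya}]\label{lem:conv}
For $w\in L$ of length $n\ge1$, we have $|\conv(w)|=\rho n+(d-e)\log_\beta n+O(1)$. Every injection $f:L\to L'$ satisfies, for large $n$,
\begin{equation}\label{eq:count}
\Lambda_f(n)\ge\rho n+(d-e)\log_\beta n-O(1).
\end{equation}
\end{lemma}
\begin{proof}
We have $C_L^\le(n-1)\le\val_\CS(w)<C_L^\le(n)$, and the same holds in $L'$ for $m=|\conv(w)|$. Hence $n^d\alpha^n=\Theta(m^e\beta^m)$. Thus $m=\Theta(n)$, and taking logarithms gives the first claim. The conversion maps the strings of length at most $n$ to the first $C_L^\le(n)$ strings of $L'$, so $\Lambda_f\ge\Lambda_{\conv}$. \qed
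\end{proof}

\begin{definition}
A (one-pass) {\it encoder} from a language $K$ to a language $K'$ is a deterministic machine with a possibly infinite set of configurations, one of them initial. On each input symbol, it changes configuration and appends a possibly empty string to a write-only output. After a prefix $u$ of a string of $K$, its configuration is $z(u)$ and its output so far is $\out(u)$. When the input ends, it appends a final string that depends only on the configuration. The resulting map $f$ must be an injection from $K$ to $K'$. The {\it memory} of the encoder is
\[
\mem(n):=\log_2\#\{z(u): u \text{ is a prefix of a string of } K,\ |u|\le n\}.
\]
The encoder is {\it finite-state} if its memory is bounded.
\end{definition}

We write $f$ for the encoder as well as for its map. No restriction on running time is imposed, so the lower bounds hold regardless of time. The base conversion is an encoder with memory $O(n)$, since a machine may store its whole input.

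\begin{definition}\label{def:bound}
A {\it memory bound} is a function $s:\mathbb{N}\to\mathbb{N}$ such that $s(0)=0$, $s(n+1)-s(n)\in\{0,1\}$ and $s(n)\ge\log_2(n+1)$ for all $n$.
\end{definition}
The least memory bound is $\lceil\log_2(n+1)\rceil$, and the greatest is $n$.

\begin{remark}\label{rem:poly}
The theorem in \cite{Sinya} also covers languages of polynomial growth. If $\alpha=1$, there are only polynomially many prefixes of length at most $n$, so the base conversion already has memory $O(\log n)$. If $\alpha>1=\beta$, its ratio is infinite. For $\alpha=\beta=1$ and $d=e$, convergence of the ratio is left undecided in \cite{Sinya}. It follows from the known asymptotics $C_L^\le(n)\sim cn^{d+1}$ and $C_{L'}^\le(n)\sim c'n^{d+1}$ (see \cite[Theorem~19]{Rigo}), which give the limit $(c/c')^{1/(d+1)}$. For these reasons we concentrate on $\alpha,\beta>1$.
\end{remark}

\section{Algorithms for one-pass encoding using matrices and vectors}\label{sec:alg}
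We first encode paths into a single strongly connected graph, and then combine such encoders. In \S\ref{sec:log} and \S\ref{sec:finite}, $H$ is a strongly connected graph of index $\beta$ with a base vertex $o$. We fix a right Perron vector $v$ of $H$ whose least entry is $1$. Its entries are algebraic, and
\begin{equation}\label{eq:perron}
\sum_{\text{edges } p\to p'}v(p')=\beta v(p)\qquad\text{for every vertex } p.
\end{equation}
A bounded amount of side information can be attached to a path as follows.

\begin{lemma}\label{lem:tag}
Let $T$ be a finite set. For each vertex $p$ of $H$ and each $\tau\in T$, there is a path $\gamma(p,\tau)$ from $p$ to $o$ with the following property. If $y$ is a path from $o$ to $p$, then the closed path $y\,\gamma(p,\tau)$ determines $y$ and $\tau$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:count}(c), the pairs $(p,\tau)$ can be named by distinct closed paths at $o$ of one common length. Let $\gamma(p,\tau)$ be a fixed path from $p$ to $o$, followed by the name of $(p,\tau)$. The name can be read at the end of $y\,\gamma(p,\tau)$, and then $\gamma(p,\tau)$ can be removed. \qed
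\end{proof}
We call this operation {\it closing $y$ with the tag $\tau$}. It adds $O(1)$ edges.

\subsection{Logarithmic memory}\label{sec:log}
The next algorithm keeps the information not yet written in one short integer. This idea is used in spill-over encoding \cite{Pat,DPT} and in asymmetric numeral systems \cite{Duda}. Ranking with rounded counts appears in \cite{Immink,Tomic}. Here the precision grows with time so that the rounding losses are summable, and the Perron vector fits the output to $H$.

\begin{lemma}\label{lem:log}
Let $k\ge0$. Let $G$ be a graph whose SCCs have index at most $\alpha$, and in which no path meets more than $k+1$ SCCs of index $\alpha$. Fix a vertex $q_0$. There is an encoder with memory $O(\log n)$, from the paths of $G$ starting at $q_0$ to the closed paths of $H$ at $o$, whose output on every path of length $n$ has length
\[
\rho n+k\log_\beta(n+1)+O(1).
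\]
Encoding and decoding take $O(n)$ arithmetic operations on $O(\log n)$-bit integers, and encoding uses $O(\log n)$ bits of workspace.
\end{lemma}
\begin{proof}
Fix a nondecreasing integer sequence with $m_0=0$ and
\begin{equation}\label{eq:schedule}
m_t=\rho t-2\log_\beta(t+1)+O(1).
\end{equation}
The encoder stores the number $t$ of edges read, the current vertices $q$ of $G$ and $p$ of $H$, a row vector $\bm X$ of nonnegative integers indexed by the vertices of $G$, and an integer $r$. It maintains
\begin{equation}\label{eq:inv}
0\le r<X(q)\,v(p).
\end{equation}
Initially $q=q_0$, $p=o$, $r=0$, and $\bm X$ is the indicator vector of $q_0$. There are two operations. In each, intervals of integers are placed side by side from $0$, in a fixed order of the edges.

\smallskip\noindent{\it Merge, on an input edge $q\to q'$.}
Give each edge $q''\to q'$ entering $q'$ an interval of $\lceil X(q'')v(p)\rceil$ integers. Add to $r$ the left end of the interval of the input edge. Move to $q'$, and replace $\bm X$ by $(\bm X+\bm 1)\bm M$, where $\bm M$ is the adjacency matrix of $G$ and $\bm 1$ is the all-ones vector. By \eqref{eq:inv}, the new $r$ lies in the interval of the input edge. Since $\lceil X(q'')v(p)\rceil\le(X(q'')+1)v(p)$, the invariant is preserved.

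\smallskip\noindent{\it Split.}
Replace $\bm X$ by $\lceil\bm X/\beta\rceil$, entry by entry. With this new $\bm X$, give each edge $p\to p'$ leaving $p$ an interval of $\lceil X(q)v(p')\rceil$ integers. By \eqref{eq:perron}, their total size is at least $\beta X(q)v(p)$, which exceeds $r$. Output the edge whose interval contains $r$, move along it, and subtract the left end of its interval from $r$. The invariant holds again.

\smallskip
On the $t$-th input edge, the encoder performs one merge and then $m_t-m_{t-1}$ splits. The successive values of $\bm X$ do not depend on the input.

We next bound $\bm X$. Let $\bm X_t$ be its value after round $t$, and put $\bm Y_t=\beta^{m_t}\bm X_t$. At the $m$-th split we have $\beta^m\lceil\bm X/\beta\rceil\le\beta^{m-1}\bm X+\beta^m\bm 1$. Summing a geometric series gives
\begin{equation}\label{eq:rec}
\bm Y_t\le\bm Y_{t-1}\bm M+O(\beta^{m_t})\,\bm 1 .
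\end{equation}
The entries of $\bm M^i$ are $O((i+1)^k\alpha^i)$ by Fact~\ref{fact:count}(b), and $\beta^{m_t}=\Theta(\alpha^t/(t+1)^2)$. Hence the entries of $\bm Y_n$ are
\[
O\Bigl(\sum_{t=0}^n\frac{\alpha^t}{(t+1)^2}\,(n-t+1)^k\alpha^{n-t}\Bigr)=O((n+1)^k\alpha^n).
\]
So the entries of $\bm X_n$ and the integer $r$ are $O((n+1)^{k+2})$. The same holds within a round, because splits do not increase $\bm X$. The memory is therefore $O(\log n)$.

By \eqref{eq:perron}, at least $\beta^j/\max v$ paths of length $j$ leave any vertex of $H$. We can thus choose $j_n=(k+2)\log_\beta(n+1)+O(1)$, depending only on $n$, for which the number of such paths exceeds every possible $r$. If the input ends after $n$ edges, the encoder outputs the path of rank $r$ among those of length $j_n$ from $p$. The output now has length
\[
m_n+j_n=\rho n+k\log_\beta(n+1)+O(1).
\]
There is a constant $J$ such that any two values of $n$ with the same $m_n+j_n$ differ by less than $J$. The encoder closes the output with the tag $(q,\,n\bmod J)$.

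To decode, remove the tag. The remaining length and $n\bmod J$ determine $n$, and the last $j_n$ edges determine $r$. Recompute the values of $\bm X$, and undo the operations in reverse order. The vertex $p$ is known at every step from the output path. A split is undone by adding the left end of the interval of the edge that it wrote. A merge is undone by finding the interval that contains $r$, which reveals the input edge and the previous $q$ and $r$. Thus the map is injective.

It remains to count operations. Whenever $t$ doubles, compute $\rho$, $1/\log_2\beta$, $1/\beta$ and $v$ to $O(\log t)$ bits. Bisection and power series do this in time polynomial in $\log t$ and space $O(\log t)$. With the bit length of $t+1$, these values give $j_t$, and give the main terms of \eqref{eq:schedule} to within $O(1)$. A running maximum then defines $m_t$. They also give the ceilings exactly. Indeed, rational multipliers are handled exactly, and for a fixed irrational algebraic $\xi$, Liouville's inequality keeps $X\xi$ at distance at least $X^{-O(1)}$ from the integers, for integers $X\ge2$. Each of the $O(n)$ merges and splits thus costs $O(1)$ operations. Ranking or unranking the last $j_n$ edges, recomputing path counts when needed, takes time polynomial in $\log n$ and space $O(\log n)$. The decoder stores the values of $\bm X$. \qed
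\end{proof}

\subsection{Constant memory}\label{sec:finite}
When $\rho$ is rational and $k=0$, rounding can be avoided. The integer matrix in the next proof is a variant, for reducible graphs, of Furstenberg's lemma in the proof of Parry's finite equivalence theorem \cite[\S8.3]{LM}.

\begin{lemma}\label{lem:finite}
In Lemma~\ref{lem:log}, suppose that $k=0$ and $\rho\in\mathbb{Q}$. Then there is a finite-state encoder with output length $\rho n+O(1)$.
\end{lemma}
\begin{proof}
Call a vertex of $G$ critical if its SCC has index $\alpha$. Choose large integers $\ell,\ell'$ with $\ell'/\ell=\rho$ and with $\ell'$ a multiple of the period of $H$. Then $\alpha^\ell=\beta^{\ell'}$. Consider the paths of $G$ of length at most $\ell$ with no critical vertex, except possibly the last. By Fact~\ref{fact:count}(b),(c), for large $\ell$ they can be named by distinct closed paths of length $\ell'$ at $o$.

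The first phase lasts until the input reaches a critical vertex or ends. The encoder cuts this part into blocks of length $\ell$ and one last, possibly empty, block of length less than $\ell$. It outputs their names. A decoder reading from the left recovers this part, and recognizes its end by the short block.

Suppose that the input reaches a vertex $q_1$ in an SCC $C$ of index $\alpha$. Let $R$ be the set of vertices outside $C$ that are reachable from $C$, and let $\bm M$ be the adjacency matrix on $C\cup R$. No edge leads from $R$ to $C$, and the block $\bm M_{RR}$ has spectral radius less than $\alpha$. Let $\bm u_C$ be a positive left Perron vector of $C$, and put
\[
\bm u_R=(\bm u_C\bm M_{CR}+\bm 1)(\alpha\bm I-\bm M_{RR})^{-1}.
\]
Then $\bm u=(\bm u_C,\bm u_R)$ is positive and $\bm u\bm M\le\alpha\bm u$. Let $\bm B$ be the adjacency matrix of $H$, and consider the inequalities
\begin{equation}\label{eq:N}
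\sum_q(\bm M^\ell)_{qq'}\,N(q,p)\le\sum_{p'}(\bm B^{\ell'})_{pp'}\,N(q',p'),\qquad N(q',p)\ge1,
\end{equation}
for all $q'\in C\cup R$ and all vertices $p$ of $H$. Since $\alpha^\ell=\beta^{\ell'}$, a large multiple of $N(q,p)=u(q)v(p)$ is a real solution. The coefficients are integers, so there is a rational solution. Clearing denominators gives an integer solution $N$.

By \eqref{eq:N}, for each $(q',p)$ we can fix an injection $(x,r)\mapsto(y,r')$ of the following kind. Here $x$ is a path of length $\ell$ from some $q\in C\cup R$ to $q'$, and $0\le r<N(q,p)$. The path $y$ has length $\ell'$ and leads from $p$ to some $p'$, and $0\le r'<N(q',p')$.

The second phase starts with $(q,p,r)=(q_1,o,0)$. On each block $x$ of $\ell$ input edges, the encoder applies the injection, outputs $y$ and stores $(q',p',r')$. At the end, it closes the output of this phase with a tag containing $q$, $r$ and the incomplete last block. Starting from the tag, the decoder inverts the injections from right to left, since it knows $q'$ and $r'$ and reads $y$ and $p$ from the output. Both phases write $\ell'$ edges for every $\ell$ edges read, apart from $O(1)$ edges in total. \qed
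\end{proof}

\subsection{Encoding the whole language}\label{sec:whole}
Choose an accepting path of $\CD'$ that meets $e+1$ critical SCCs $H_0,\dots,H_e$, in this order. Cut it at one vertex $o_i$ in each $H_i$, obtaining paths $\pi_0,\dots,\pi_{e+1}$. If $y_i$ is a closed path at $o_i$ for each $i$, then
\[
\pi_0\,y_0\,\pi_1\,y_1\cdots\pi_e\,y_e\,\pi_{e+1}
\]
spells a string of $L'$. This string determines its path, whose part inside $H_i$ is $y_i$ with a fixed prefix and suffix. So it suffices to encode into {\it tuples} $(y_0,\dots,y_e)$, written from left to right. The $\pi_i$ add $O(1)$ symbols.

\begin{proposition}\label{prop:upper}
There is an encoder $f:L\to L'$ with memory $O(\log n)$ such that
\[
|f(w)|\le\rho|w|+\max(d-e,0)\log_\beta(|w|+1)+O(1).
\]
It satisfies the bounds of Lemma~\ref{lem:log} on operations and workspace. If $d\le e$, then $|f(w)|=\rho|w|+O(1)$. If also $\rho\in\mathbb{Q}$, it can be chosen finite-state.
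\end{proposition}
\begin{proof}
Write the path of $w$ in $\CD$ as $x_0\eta_1x_1\cdots\eta_jx_j$, where $\eta_i$ is the edge by which it enters its $(i+1)$-th critical SCC, and $j$ is as large as possible subject to $j\le e$. Note that $j\le d$, and that the edges $\eta_i$ are recognized as they are read. For $i<e$, the piece $x_i$ meets at most one critical SCC. The piece $x_e$ can occur only if $d\ge e$, and it meets at most $d-e+1$ critical SCCs.

The paths from a given state that meet at most $k+1$ critical SCCs are the paths from the start vertex of a graph as in Lemma~\ref{lem:log}. To obtain this graph, pair each state with the number of critical SCCs met so far, and keep the reachable pairs in which this number is at most $k+1$. We can therefore encode $x_i$ into $H_i$, with $k=0$ for $i<e$ and $k=d-e$ for $i=e$. Close the result once more, with the tag $\eta_{i+1}$ if $i<j$ and with the tag ``end'' if $i=j$. This gives $y_i$. The entries $y_{j+1},\dots,y_e$ are empty.

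The decoder recovers $x_0,\eta_1,x_1,\dots$ in turn. There are at most $e+1$ pieces, so the bounds follow from Lemma~\ref{lem:log}. If $d\le e$, every piece has $k=0$, and for rational $\rho$ we may use Lemma~\ref{lem:finite} instead. \qed
\end{proof}

When $d<e$, this encoder leaves some of the $H_i$ unused. They can be used for the part of the input that is still in memory when the input ends.

\begin{proposition}\label{prop:buffer}
Let $d<e$, and let $s$ be a memory bound. There is an encoder $f:L\to L'$ with memory $O(s(n))$ such that
\[
|f(w)|=\rho|w|-(e-d)\log_\beta(s(|w|)+1)+O(1).
\]
\end{proposition}
\begin{proof}
After $n$ symbols, the encoder holds $n$ and a queue of the last $s(n)$ symbols. Since $n-s(n)$ is nondecreasing, it can pass the earlier symbols to the encoder of Proposition~\ref{prop:upper}, whose construction applies equally to prefixes of strings of $L$. Suppose that the input ends, and write $w=w'w''$ with $|w''|=s=s(n)$. Finishing the encoding of $w'$ gives $y_0,\dots,y_j$, where $j\le d$, of total length $\rho(n-s)+O(1)$.

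A path from the state reached by $w'$ meets at most $d-j+1$ critical SCCs. Hence there are $O((s+1)^{d-j}\alpha^s)$ possibilities for $w''$. Let $c_0$ be a common multiple of the periods of the $H_i$. A large multiple $m$ of $c_0$ is an ordered sum of $e-j+1$ large multiples of $c_0$ in $\Omega(m^{e-j})$ ways. By Fact~\ref{fact:count}(c), there are $\Omega(m^{e-j}\beta^m)$ tuples $(y'_j,\dots,y'_e)$ of total length $m$. Let $m(n)$ be the least multiple of $c_0$ that is at least
\[
\rho s-(e-d)\log_\beta(s+1)+c_1 .
\]
For a large constant $c_1$, we have $m(n)\ge\rho(s+1)/2$, and the tuples of total length $m(n)$ are at least as numerous as the possibilities for $w''$. Encode $w''$ by such a tuple, using an injection that depends only on $n$, $j$ and the state reached by $w'$. Form
\[
(y_0,\dots,y_{j-1},\;y_jy'_j,\;y'_{j+1},\dots,y'_e).
\]
Its total length is $\rho n-(e-d)\log_\beta(s(n)+1)+O(1)$. When $n$ increases by $i$, the main term increases by at least $\rho i-(e-d)\log_\beta(1+i)$. So two values of $n$ that give the same total length differ by less than a constant $J$. Close the last entry with the tag $n\bmod J$.

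The decoder removes this tag and finds $n$. The last $m(n)$ edges of the concatenated entries are $y'_j\cdots y'_e$. The other edges give $w'$ and $j$, and then $w''$ is recovered. \qed
\end{proof}

\section{Memory and compression}\label{sec:memory}
We now show that the encoders of \S\ref{sec:alg} are optimal. Let $f:L\to L'$ be any encoder. At a cost of $O(1)$ bits, we assume that its configuration includes the current state of $\CD$. In this section, ``input prefix'' means a prefix of a string of $L$.

\subsection{Lower bounds}
The first bound expresses that an encoder cannot spend the additional critical SCCs of $\CD'$ early, because the input may continue for an arbitrarily long time.

\begin{lemma}\label{lem:lower}
If $d<e$, then for all large $n$,
\[
\Lambda_f(n)\ge\rho n-(e-d)\log_\beta\bigl(\mem(n)+\log_2n\bigr)-O(1).
\]
\end{lemma}
\begin{proof}
Define the {\it height} of a state of $\CD$ or $\CD'$ as the largest number of critical SCCs met by a path starting there. Heights do not increase along a path. For an input prefix $x$, the string $\out(x)$ is a prefix of a string of $L'$. Let $h(x)$ and $h'(x)$ be the heights of the states reached by $x$ in $\CD$ and by $\out(x)$ in $\CD'$. Call $x$ {\it live} if $h(x)\ge1$.

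Choose a live $u$ that minimizes $h'(u)-h(u)$, and put $h=h(u)$, $h'=h'(u)$ and $g=h'-h$. Comparison with the empty string gives $g\le e-d$. Let $U$ be the set of live extensions of $u$ of length at most $n-|\CD|$. By Fact~\ref{fact:count}(a),
\begin{equation}\label{eq:U}
\#U=\Theta(n^{h-1}\alpha^n).
\end{equation}
Complete each $x\in U$ to $\hat x\in L$ by a suffix of length less than $|\CD|$. The map $x\mapsto f(\hat x)$ is at most $|\CD|$-to-one.

Put $m=\Lambda_f(n)$. We may assume $m\le2\rho n$, and then $m=\Theta(n)$ by \eqref{eq:count}. Every $f(\hat x)$ extends $\out(u)$ and has length at most $m$. Thus $\#U=O(m^{h'-1}\beta^m)$, and \eqref{eq:U} gives
\begin{equation}\label{eq:crude}
m\ge\rho n-g\log_\beta n-O(1).
\end{equation}
This proves the lemma if $g\le0$. Assume $g\ge1$, and put
\[
S=\bigl\lceil (e+1)(\mem(n)+\log_2n)/\log_2\beta\bigr\rceil .
\]
It suffices to prove $m\ge\rho n-g\log_\beta S-O(1)$. If $S>m/2$, this follows from \eqref{eq:crude}. Assume $S\le m/2$, so that $m-S\ge|\out(u)|$ for large $n$. We count $U$ in two parts.

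First consider the $x\in U$ with $|\out(x)|<m-S$. The pair $(\out(x),z(x))$ determines $x$. Otherwise two input prefixes would reach the same state of $\CD$, and a common completion would give two strings of $L$ with the same image. The number of these $x$ is therefore
\[
O(m^e\beta^{m-S})\cdot2^{\mem(n)}=O(\beta^m).
\]

For every other $x\in U$, the first $m-S$ symbols of $f(\hat x)$ form a prefix of $\out(x)$. They lead to a state $p$ of some height $i\le h'$. By the choice of $u$,
\[
i\ge h'(x)\ge h(x)+g\ge g+1 .
\]
The part of the path between the end of $\out(u)$ and $p$ meets at most $h'-i+1$ critical SCCs. Indeed, it can be continued by a path that meets $i$ of them, and the two paths share only the SCC of $p$. The part of $f(\hat x)$ after $p$ has length at most $S$ and meets at most $i$ critical SCCs. By Fact~\ref{fact:count}(b) and $S\le m$, the number of these $x$ is
\[
O\Bigl(\sum_{i=g+1}^{h'}m^{h'-i}\beta^{m-S}\cdot S^{i-1}\beta^S\Bigr)=O(m^{h-1}S^g\beta^m).
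\]
Adding the two parts and using \eqref{eq:U} gives $\alpha^n=O(S^g\beta^m)$, as required. \qed
\end{proof}

For small memory we use cycles of the encoder. Let $\Gamma$ be the possibly infinite graph of the configurations and transitions used on input prefixes. Every path of $\Gamma$ from the initial configuration spells an input prefix, and its last vertex determines whether that prefix lies in $L$. Give a transition that writes $j$ symbols the {\it weight} $j-\rho$.

Suppose that $\Gamma$ has a cycle of length $i$ and total weight $\omega$. Repeating it between a fixed prefix and a fixed completion gives strings of $L$ whose lengths form an arithmetic progression. Hence
\begin{equation}\label{eq:pump}
\Lambda_f(n)\ge(\rho+\omega/i)\,n-O(1).
\end{equation}
Define the nondecreasing function
\[
E(n):=\max\{|f(w)|-\rho|w| : w\in L,\ |w|\le n\}.
\]
By \eqref{eq:count},
\begin{equation}\label{eq:E}
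E(n)\ge\Lambda_f(n)-\rho n\ge(d-e)\log_\beta n-O(1).
\end{equation}

\begin{lemma}\label{lem:cycles}
\begin{enumerate}
\item[(a)] If no cycle of $\Gamma$ has positive weight, then $E(n)\le E(2^{\mem(n)})$ for all large $n$.
\item[(b)] If every cycle has negative weight and $E(n)=O(\log n)$, then $\mem(n)=\Omega(\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $W=2^{\mem(n)}$, and let $w\in L$ with $|w|\le n$. Its path in $\Gamma$ visits at most $W$ vertices. Delete simple cycles until no vertex is repeated. The remaining path has the same last vertex, so it spells some $w^\circ\in L$, with $|w^\circ|\le\min(n,W)$. The final string written by the encoder is unchanged. Therefore $|f(w)|-\rho|w|$ equals $|f(w^\circ)|-\rho|w^\circ|$ plus the weights of the deleted cycles. This proves (a).

For (b), note that each deleted cycle has length at most $W$, and that at least $|w|/W-1$ cycles were deleted. By Fact~\ref{fact:baker}, each has weight at most $-cW^{-\mu}$, where we may assume $c\le\rho$. Thus
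\[
|f(w)|\le(\rho-cW^{-\mu-1})|w|+c+E(n)\le\rho n-cnW^{-\mu-1}+O(\log n).
\]
Comparing with \eqref{eq:count}, we get $W^{\mu+1}=\Omega(n/\log n)$. \qed
\end{proof}

\subsection{Compression ratio}\label{sec:ratio}

\begin{theorem}[The compression ratio theorem under memory bounds]\label{thm:main}
Let $L,L'$ be regular languages with indices $\alpha,\beta>1$ and polynomial indices $d,e$, and let $\rho=\log\alpha/\log\beta$. The following hold for one-pass encoders $f:L\to L'$. The lower bounds hold for all large $n$.
\begin{enumerate}
\item[(i)] Let $s$ be a memory bound, and put
\[
\Phi_s(n):=\begin{cases}\rho n+(d-e)\log_\beta n&\text{if } d\ge e,\\ \rho n-(e-d)\log_\beta s(n)&\text{if } d<e.\end{cases}
\]
Some encoder with memory $O(s(n))$ satisfies $|f(w)|\le\Phi_s(|w|)+O(1)$ for all nonempty $w\in L$. Every encoder with memory $O(s(n))$ satisfies $\Lambda_f(n)\ge\Phi_s(n)-O(1)$.
\item[(ii)] If $\rho\in\mathbb{Q}$ and $d\le e$, some finite-state encoder satisfies $|f(w)|=\rho|w|+O(1)$, and every encoder with memory $o(\log n)$ satisfies $\Lambda_f(n)\ge\rho n-O(1)$.
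\item[(iii)] If $\rho\notin\mathbb{Q}$ or $d>e$, every encoder with memory $o(\log n)$ satisfies
\[
\liminf_{n\to\infty}\Lambda_f(n)/n>\rho .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $d\ge e$, part (i) follows from Proposition~\ref{prop:upper} and \eqref{eq:count}. For $d<e$, it follows from Proposition~\ref{prop:buffer} and Lemma~\ref{lem:lower}, since $\mem(n)+\log_2n=O(s(n))$. The encoder in (ii) is given by Proposition~\ref{prop:upper}.

Now let $\mem(n)=o(\log n)$. If $\Gamma$ has a cycle of positive weight, then \eqref{eq:pump} proves the lower bounds in both (ii) and (iii). Suppose that it has none. For large $n$ we have $2^{\mem(n)}\le n-1$, so Lemma~\ref{lem:cycles}(a) gives $E(n)\le E(n-1)$. Thus $E$ is bounded, and \eqref{eq:E} forces $d\le e$. By Lemma~\ref{lem:cycles}(b), some cycle has weight zero, and so $\rho$ is rational. We are therefore in case (ii), and \eqref{eq:pump} applied to this cycle gives $\Lambda_f(n)\ge\rho n-O(1)$. \qed
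\end{proof}

Say that an encoder {\it matches the base conversion} if $|f(w)|\le|\conv(w)|+O(1)$ for all $w\in L$.

\begin{corollary}\label{cor:tri}
Let $\alpha,\beta>1$. The least order of memory with which a one-pass encoder can match the base conversion is
\[
\begin{cases}
\text{constant}&\text{if } d=e \text{ and } \rho\in\mathbb{Q},\\
\Theta(\log n)&\text{if } d>e, \text{ or if } d=e \text{ and } \rho\notin\mathbb{Q},\\
\Theta(n)&\text{if } d<e.
\end{cases}
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:conv} and Theorem~\ref{thm:main}. Suppose that $f$ matches the base conversion, so that $\Lambda_f(n)\le\rho n+(d-e)\log_\beta n+O(1)$. If $d<e$, Lemma~\ref{lem:lower} gives $\mem(n)=\Omega(n)$.

Let $d\ge e$. By \eqref{eq:pump}, no cycle has positive weight. By Lemma~\ref{lem:conv} and \eqref{eq:E}, $E(n)=(d-e)\log_\beta n+O(1)$. If $d>e$, Lemma~\ref{lem:cycles}(a) gives $2^{\mem(n)}=\Omega(n)$. If $\rho$ is irrational, no cycle has weight zero, and Lemma~\ref{lem:cycles}(b) applies. \qed
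\end{proof}

\begin{example}
Let $L=\{a,ba\}^*$ and $L'=\{0,1\}^*$. Then $d=e=0$, and $\rho=\log_2\frac{1+\sqrt5}{2}$ is irrational. Logarithmic memory gives length $\rho n+O(1)$, while every finite-state encoder has worst-case ratio greater than $\rho$. A code with a fixed block length is finite-state. So the statement in \cite[Theorem~3]{Sinya} that block-based compression keeps the ratio must be read as a limit in the block length.
\end{example}

\begin{example}
Let $L=\{0,1\}^*$ and $L'=\{a,b\}^*\{x,y\}^*$, so that $\rho=1$, $d=0$ and $e=1$. Up to $O(1)$, the best worst-case length is $n-\log_2n$ with linear memory, $n-\frac12\log_2n$ with memory $O(\sqrt n)$, $n-\log_2\log_2n$ with memory $O(\log n)$, and $n$ with memory $o(\log n)$. From $L'$ to $L$, logarithmic memory already gives the optimum $n+\log_2n$, but memory $o(\log n)$ cannot even give the ratio $1$.
\end{example}

\section{Compression into binary strings}\label{sec:binary}
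The additive constants above depend on the automata. For unrestricted binary output this dependence can be removed. There are $2^{m+1}-1$ binary strings of length at most $m$, so every injection $f:L\to\{0,1\}^*$ has $\Lambda_f(n)\ge\lfloor\log_2C_L^\le(n)\rfloor$. The base conversion attains this bound.

\begin{theorem}\label{thm:binary}
Let $L$ be a regular language of exponential growth. There is a one-pass encoder $f:L\to\{0,1\}^*$ with memory $O(\log n)$ such that
\[
|f(w)|\le\lfloor\log_2C_L^\le(|w|)\rfloor+1\qquad\text{for all } w\in L.
\]
Encoding and decoding take $O(n)$ arithmetic operations on $O(\log n)$-bit integers.
\end{theorem}
\begin{proof}
Run the merges and splits of Lemma~\ref{lem:log} with $G=\CD$ and $k=d$, and with $H$ a single vertex carrying two loops, labelled $0$ and $1$. We make two changes. Since $v=1$, a merge involves no rounding, so we let it replace $\bm X$ by $\bm X\bm M$. We also replace $m_t$ by $\max(0,m_t-\Delta)$, where $\Delta$ is a large integer constant. In the estimates that contain $2^{-\Delta}$, the implied constants do not depend on $\Delta$.

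Rounding now occurs only in splits, so the error term in \eqref{eq:rec} becomes $O(2^{-\Delta}\alpha^t/(t+1)^2)$. Let $F$ be the set of accepting states of $\CD$. Unrolling the recurrence as before gives
\[
T_n:=2^{m_n}\sum_{q\in F}X_n(q)\le C_L(n)+O(2^{-\Delta}(n+1)^d\alpha^n).
\]
Put $P_0=1$, and let $P_{n+1}$ be the least multiple of $2^{m_{n+1}}$ that is at least $P_n+T_n$. This rounding adds at most $2^{m_{n+1}}-1=O(2^{-\Delta}\alpha^n)$. Summing over the lengths up to $n$,
\[
P_n+T_n\le1+C_L^\le(n)+O(2^{-\Delta}(n+1)^d\alpha^n).
\]
By Fact~\ref{fact:count}(a), we can fix $\Delta$ so that $P_n+T_n\le1+2C_L^\le(n)$ whenever $C_L^\le(n)>0$.

Order $F$ arbitrarily. Suppose that $w\in L$ has length $n$ and leaves the encoder with the values $q$ and $r$. Read the $m_n$ bits already written as an integer $b<2^{m_n}$, least significant bit first. Put
\[
I(w)=P_n+2^{m_n}\Bigl(r+\sum_{q'\in F,\;q'<q}X_n(q')\Bigr)+b .
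\]
Then $P_n\le I(w)<P_n+T_n$, and these ranges are disjoint for different $n$. So $I(w)$ determines $n$, $q$, $r$ and $b$, and undoing the merges and splits recovers $w$.

Let $f(w)$ be the binary expansion of $I(w)$, least significant bit first, with its most significant $1$ omitted. Since $P_n$ is a positive multiple of $2^{m_n}$, this string begins with the bits already written. The other bits are determined by $q$, $r$, $\bm X_n$ and $P_n/2^{m_n}$. The last of these is an integer of size $O((n+1)^{d+2})$, which is updated with $O(1)$ operations per round. Finally,
\[
|f(w)|=\lfloor\log_2I(w)\rfloor\le\lfloor\log_2(2C_L^\le(n))\rfloor=\lfloor\log_2C_L^\le(n)\rfloor+1 .
\]
\qed
\end{proof}

\section{Conclusion}
For regular languages of exponential growth, the compression ratio of the base conversion can always be reached in one pass with logarithmic memory. Theorem~\ref{thm:main} gives the best worst-case length, up to an additive constant, for each memory bound of Definition~\ref{def:bound}, and decides when sublogarithmic memory keeps the ratio. The polynomial indices do not affect the ratio, but together with the rationality of $\rho$ they determine the memory needed to match the base conversion (see Corollary~\ref{cor:tri}). For binary output, logarithmic memory costs at most one bit in the worst case (see Theorem~\ref{thm:binary}).

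Our memory bounds concern the encoder only. The lower bounds assume that it is deterministic, reads the input once and does not know the length in advance. We have not determined the corresponding bounds for decoders or for encoders that make several passes.

\end{document}
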